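# The Goldilocks Principle over Time in a Discrete-Time Exponential Bandit of Unknown Difficulty

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent divides each period between a safe arm and a risky arm whose breakthrough rate is unknown. Suppose that the prize does not depend on the rate. We show that, under every prior with a finite mean, every optimal plan is single-peaked in time: the allocation may rise after failures, but once it has fallen it never rises again. The rise can last arbitrarily long. Conversely, every finite single-peaked list of allocations below an explicit ceiling is approximated, at suitable dates, by the optimal plans for some prior. A decreasing hazard rate alone does not imply a single peak. Behind these results is a comparison that holds for any bounded prize schedule: an optimal plan crosses a level no more often than the full-information allocation does as the task runs from easy to hard.

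**Keywords:** two-armed bandit; discrete time; unknown difficulty; Goldilocks principle; escalation; variation diminishing.

## 1 Introduction

This paper studies how much time an agent should give to a project that keeps failing when he does not know how hard it is. In each period he splits one unit of time between a safe arm and a risky arm. Time on the risky arm produces a breakthrough at an exponential rate, which may be high, low or zero. A laboratory screening compounds is in this position, and so is a mathematician attacking a new problem.

Hu and Zou (2024) solve the case in which the rate is either zero or a known positive number. They find that exploration, once begun, never stops without a breakthrough. They also find a *Goldilocks principle*: planned exploration time is greatest for tasks of intermediate difficulty. This principle compares different agents, each of whom knows how hard a good arm would be.

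An agent who is unsure of the difficulty moves through the same range by himself, since each failure makes the task look harder. Does he retrace the Goldilocks curve over time? There are reasons for doubt. His prior may have many separate modes, each of which might call for its own burst of effort. His allocation also depends on everything he plans to do later. Indeed, the comparative static of Hu and Zou can fail under a prior with only three points (Proposition 6).

We find that the answer is nevertheless yes. If the prize is independent of the rate, then under every prior with a finite mean, every optimal plan is single-peaked in time, with monotone plans as special cases (Proposition 4). An agent can therefore rationally respond to failure by committing more. Under suitable gamma priors, each allocation exceeds the sum of all earlier ones for as many periods as we like (Proposition 5). But no prior makes it optimal to cut back and later escalate.

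The method compares the plan with constant plans. Each spell above or below a given level forces a certain Laplace transform to take a definite sign, and Descartes' rule converts these signs into statements about individual rates. The argument allows the prize to depend on the rate. It shows that the plan crosses each level no more often than the full-information allocation does (Proposition 1).

There is also a converse. For any finite list of rates that are worth exploring, some prior makes the agent pass close to their full-information allocations, from the easiest to the hardest (Proposition 2). With a common prize, a single peak and an explicit ceiling are thus the only restrictions on an ordered sample of allocations, up to approximation and with the dates left free.

### Related Literature

The closest work is Hu and Zou (2024). We take from them the model, the representation of payoffs as a discounted shortfall, and the no-stopping phenomenon, which Proposition 3 extends to general priors. The continuous-time models of Malueg and Tsutsui (1997) and Keller et al. (2005) also have a single positive rate. Halac et al. (2016) note that the efficient stopping time is not monotone in that rate. Moscarini and Smith (2001) study the intensity of experimentation with two states and Brownian signals. Wu (2026) introduces unknown difficulty in a model where a fixed effort budget is spread across approaches, whereas our question concerns the size of the effort.

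Without discounting and the time constraint, our objective is that of the inspection problem of Barlow et al. (1963). They show that optimal inspection intervals decrease when the failure density is log-concave. Our mixtures of exponentials lie outside that class unless the rate is known.

The variation-diminishing property of the exponential kernel is classical (Karlin, 1968). Jewitt (1987) and Choi and Smith (2017) use variation diminishing to preserve ordinal properties under expectations. Lemma 2 is a version of this known tool. What is new is its link, through Lemma 1, to the time path of a forward-looking plan. We know of no earlier result on the shape of that path under a general prior.

## 2 The Model

Periods are indexed by $t\in\mathbb N=\{1,2,\dots\}$, and the discount factor is $\delta\in(0,1)$. The agent has one unit of time per period. If he gives $a\in[0,1]$ to the risky arm, the safe arm pays $(1-a)\ell$, where $\ell>0$. Let $L=\ell/(1-\delta)$.

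The risky arm has a fixed, unknown rate $\lambda$ in a Borel set $\Lambda\subseteq[0,\infty)$. Given $\lambda$, an allocation $a$ yields a breakthrough with probability $1-e^{-\lambda a}$, independently of the past. Throughout, a *prior* is a probability measure $\mu$ on $\Lambda$ with a positive, finite mean.

After a breakthrough the agent uses the risky arm forever. From the next period on it is worth $\gamma(\lambda)L$, where $\gamma>1$ is bounded and measurable. Write $c=\gamma-1$. We speak of a *common prize* when $\gamma$ is constant. Hu and Zou (2024) study a common prize with $\Lambda=\{0,\lambda\}$.

A plan $\boldsymbol\alpha\in[0,1]^{\mathbb N}$ lists the allocations made as long as there is no breakthrough. Let $x_0=0$, $x_t=\alpha_1+\dots+\alpha_t$ and $x_\infty=\lim x_t$. Define

$$S(x)=\int e^{-\lambda x}\mu(d\lambda),\qquad f(x)=\int\lambda e^{-\lambda x}\mu(d\lambda)>0,\qquad h(x)=\frac{f(x)}{S(x)}. \tag{1}$$

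After $x$ units of unsuccessful exploration, the posterior is $e^{-\lambda x}\mu(d\lambda)/S(x)$ and its mean is the hazard rate $h(x)$.

In each period up to and including the breakthrough, the agent earns $(1-\alpha_t)\ell$ instead of $\gamma(\lambda)\ell$. His expected payoff is therefore $L\int\gamma\,d\mu-\ell\,C(\boldsymbol\alpha)$, where

$$C(\boldsymbol\alpha)=\sum_{t=1}^\infty\delta^{t-1}\int e^{-\lambda x_{t-1}}\big(c(\lambda)+\alpha_t\big)\,\mu(d\lambda). \tag{2}$$

An optimal plan minimizes $C$. One exists, because $C$ is continuous on the compact product space $[0,1]^{\mathbb N}$. We do not claim uniqueness, and our results apply to every optimal plan.

The continuation of an optimal plan is optimal for the posterior. Moreover, *if an optimal plan has $\alpha_t=0$, then stopping for good in period $t$ is also optimal.* To see this, note that the belief does not change in period $t$. The minimal cost $C^*$ at that belief thus satisfies $C^*=\bar c+\delta C^*$, where $\bar c$ is the posterior mean of $c$. So $C^*=\bar c/(1-\delta)$, which is the cost of stopping.

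For the first-order conditions, put

$$E_t=\int e^{-\lambda x_t}\Big[e^{\lambda\alpha_t}-\delta-\delta\lambda\big(c(\lambda)+\alpha_{t+1}\big)\Big]\mu(d\lambda). \tag{3}$$

This is the marginal cost of moving exploration from period $t+1$ to period $t$. The finite mean permits termwise differentiation of (2), which gives $D_t:=\partial C/\partial\alpha_t=\sum_{s\ge t}\delta^{s-1}E_s$. At an optimum,

$$D_t\ge0\ \text{ if }\alpha_t<1,\qquad D_t\le0\ \text{ if }\alpha_t>0. \tag{4}$$

Since $\delta^{t-1}E_t=D_t-D_{t+1}$, it follows that

$$E_t\ge0\ \text{ if }\alpha_t<1\text{ and }\alpha_{t+1}>0,\qquad E_t\le0\ \text{ if }\alpha_t>0\text{ and }\alpha_{t+1}<1. \tag{5}$$

## 3 The Level-Crossing Approach

We compare $E_t$ with the value it would take if both allocations in the brackets of (3) equalled a level $a$. Define

$$g(a,\lambda)=e^{\lambda a}-\delta-\delta\lambda\big(c(\lambda)+a\big),\qquad \Gamma_a(x)=\int e^{-\lambda x}g(a,\lambda)\,\mu(d\lambda). \tag{6}$$

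The negative part of $g(a,\cdot)$ is integrable, so $\Gamma_a(x)$ is well defined in $(-\infty,+\infty]$.

For $\lambda>0$, $g$ is strictly increasing in $a$, while $g(a,0)=1-\delta$. Let $a^*(\lambda)$ be $0$ if $g(0,\lambda)\ge0$, be $1$ if $g(1,\lambda)\le0$, and be the root of $g(\cdot,\lambda)$ otherwise. Then

$$\operatorname{sign}g(a,\lambda)=\operatorname{sign}\big(a-a^*(\lambda)\big)\qquad\text{for }a\in(0,1). \tag{7}$$

We call $a^*$ the *full-information allocation*. Proposition 1 will justify the name.

If an optimal plan has $x_\infty<\infty$, then $\alpha_t\to0$ and $E_t\to\Gamma_0(x_\infty)$. Hence $\delta^{1-t}D_t\to\Gamma_0(x_\infty)/(1-\delta)$, and (4) gives

$$x_\infty<\infty\ \Longrightarrow\ \Gamma_0(x_\infty)\ge0. \tag{8}$$

**Lemma 1** *Let $\boldsymbol\alpha$ be optimal and $a\in(0,1)$.*

*(i) If $\alpha_t>a$, there is $s\ge t$ with $\alpha_t,\dots,\alpha_s>a$ and $\Gamma_a(x_s)<0$.*

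*(ii) If $\alpha_t<a$, there is $s\ge t$ with $\alpha_t,\dots,\alpha_s<a$ and $\Gamma_a(x_s)>0$.*

**Proof.** By the mean value theorem, $e^{\lambda\alpha_s}-e^{\lambda a}$ equals $\lambda(\alpha_s-a)$ times a factor of at least one. Therefore

$$E_s\ \ge\ \Gamma_a(x_s)+f(x_s)\big[(\alpha_s-a)-\delta(\alpha_{s+1}-a)\big]\qquad\text{if }\alpha_s\ge a, \tag{9}$$

and the reverse inequality holds if $\alpha_s\le a$.

(i) Suppose $\alpha_s>a$ and $\Gamma_a(x_s)\ge0$. By (5), either $\alpha_{s+1}=1$ or $E_s\le0$. Using (9) in the second case, we obtain

$$\alpha_{s+1}-a\ \ge\ \min\{1-a,\ (\alpha_s-a)/\delta\}>0.$$

If (i) fails, this step applies at $s=t$ and, by induction, at every later date. Then $\Gamma_a(x_s)\ge0$ for all $s\ge t$, and $\alpha_s=1$ from some date $T\ge t$ on. For $s\ge T$, (9) gives $E_s\ge f(x_s)(1-\delta)(1-a)>0$. Thus $D_T>0$, contradicting (4).

(ii) Suppose $\alpha_s<a$ and $\Gamma_a(x_s)\le0$. By (5), either $\alpha_{s+1}=0$ or $E_s\ge0$. The reverse of (9) then gives

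$$a-\alpha_{s+1}\ \ge\ \min\{a,\ (a-\alpha_s)/\delta\}>0.$$

If (ii) fails, then $\alpha_s=0$ and $\Gamma_a(x_s)\le0$ from some date $T$ on. For these dates $E_s\le-f(x_s)(1-\delta)a<0$. Thus $D_T<0$, again contradicting (4). ■

The next lemma transfers signs from dates to rates. It uses Descartes' rule for exponential sums (Pólya and Szegő, 1976, Part V, Chapter 1): if $\nu_1>\dots>\nu_m$ and all $b_j\ne0$, then $\sum_j b_je^{-\nu_jx}$ has at most as many real zeros as $(b_1,\dots,b_m)$ has changes of sign.

**Lemma 2** *Let $a\in(0,1)$, $n\ge0$ and $0\le y_0<\dots<y_n$. Suppose the values $\Gamma_a(y_i)$ are nonzero and alternate in sign. Then there are $\lambda_0>\dots>\lambda_n$ in $\Lambda$ such that $g(a,\lambda_i)$ has the sign of $\Gamma_a(y_i)$ for each $i$.*

**Proof.** Restricting the integrals to $\lambda\le M$ preserves their signs if $M$ is large. The mean of a bounded random vector in $\mathbb R^{n+1}$ lies in the convex hull of its range. The restricted integrals are therefore the values at $y_0,\dots,y_n$ of a finite sum

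$$P(x)=\sum_j w_j\,g(a,\nu_j)\,e^{-\nu_jx},\qquad w_j>0,\quad \nu_j\in\Lambda.$$

Discard zero terms, order the $\nu_j$ downward, and let $N$ be the number of sign changes of the coefficients. Since $P$ has a zero between any two consecutive $y_i$, Descartes' rule gives $N\ge n$.

If $N>n$, choose $n+2$ alternating coefficients. Dropping either the first or the last leaves the required pattern.

If $N=n$, then $P$ has no zero beyond $y_n$. So $P(y_n)$ has the sign of $P$ near $+\infty$, which is the sign of the coefficient of the smallest $\nu_j$. Choose one rate from each of the $n+1$ blocks of equal sign. ■

### 3.1 Basic properties of optimal plans

Our first result holds for any prior and any bounded prize schedule. It says that each oscillation of the plan around a level already appears in $a^*$, read from easy to hard.

**Proposition 1** *Let $\boldsymbol\alpha$ be optimal, $a\in(0,1)$, $n\ge0$ and $t_0<\dots<t_n$. Suppose the numbers $\alpha_{t_i}-a$ are nonzero and alternate in sign. Then there are $\lambda_0>\dots>\lambda_n$ in $\Lambda$ with*

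$$\operatorname{sign}\big(a^*(\lambda_i)-a\big)=\operatorname{sign}(\alpha_{t_i}-a),\qquad i=0,\dots,n.$$

**Proof.** Lemma 1 gives dates $s_i\ge t_i$ at which $\Gamma_a(x_{s_i})$ has the sign of $a-\alpha_{t_i}$. The plan stays on one side of $a$ from $t_i$ to $s_i$, so $s_i<t_{i+1}$ for $i<n$. Hence $x_{s_i}\le x_{s_{i+1}}$, and the inequality is strict because $\Gamma_a$ has different signs at these two points. Now apply Lemma 2 and (7). ■

The case $n=0$ gives

$$\inf_\Lambda a^*\ \le\ \alpha_t\ \le\ \sup_\Lambda a^*\qquad\text{for all }t. \tag{10}$$

In particular, an agent who knows $\lambda$ has a unique optimal plan, namely the constant $a^*(\lambda)$. For $\lambda=0$ this is immediate from (2).

The next proposition is a converse.

**Proposition 2** *Let $n\ge1$, and let $\lambda_0>\dots>\lambda_n$ in $\Lambda$ satisfy $a^*(\lambda_i)>0$ for $i<n$. For every $\varepsilon>0$ there is a prior on these rates under which every optimal plan has dates $t_0<\dots<t_n$ with $|\alpha_{t_i}-a^*(\lambda_i)|<\varepsilon$ for all $i$.*

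**Proof.** See Appendix. ■

Call a sequence or function *single-peaked* if it has no valley, that is, no three ordered arguments at which the middle value is strictly below both others. Monotone sequences are included. The two propositions identify single-peakedness across tasks with single-peakedness over time.

**Corollary 1** *Suppose $\lambda c(\lambda)$ is nondecreasing on $\Lambda$. Then all optimal plans are single-peaked under all priors on $\Lambda$ if and only if $a^*$ is single-peaked on $\Lambda$.*

**Proof.** If a plan has a valley, choose $a$ strictly between the middle value and the smaller outer value. Proposition 1 gives a valley of $a^*$.

Conversely, suppose $a^*$ has a valley at $\lambda_0>\lambda_1>\lambda_2$, so that $a^*(\lambda_2)>0$. Since $a^*(\lambda)>0$ is equivalent to $\delta\lambda c(\lambda)>1-\delta$, all three values are positive. Proposition 2 with small $\varepsilon$ gives a valley in time. ■

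**For the rest of Section 3, the prize is common.** Define

$$\lambda_{\min}=\frac{1-\delta}{\delta(\gamma-1)},\qquad A=\inf\{x\ge0:\ h(x)\le\lambda_{\min}\}\in[0,\infty]. \tag{11}$$

The no-stopping result of Hu and Zou extends as follows.

**Proposition 3** *Let the prize be common and $\boldsymbol\alpha$ be optimal.*

*(i) Total planned exploration is $x_\infty=A$. It is finite if $\mu([0,\lambda_{\min}))>0$.*

*(ii) If $h(0)>\lambda_{\min}$, then $\alpha_t>0$ for every $t$.*

**Proof.** We have $\Gamma_0(x)=\delta c\,S(x)(\lambda_{\min}-h(x))$, and

$$e^{\lambda_{\min}x}\,\Gamma_0(x)=\delta c\int(\lambda_{\min}-\lambda)\,e^{(\lambda_{\min}-\lambda)x}\mu(d\lambda)$$

is continuous and nondecreasing in $x$. It tends to $+\infty$ if $\mu([0,\lambda_{\min}))>0$, and in that case $A<\infty$. In all cases $\Gamma_0<0$ on $[0,A)$ and $\Gamma_0\ge0$ on $[A,\infty)$. By (8), $x_\infty\ge A$.

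Suppose $\alpha_t>0$ and $x_t\ge A$, and take $a\in(0,\alpha_t)$. Then $\Gamma_a(x_s)\ge\Gamma_0(x_s)\ge0$ for all $s\ge t$, contradicting Lemma 1(i). Thus $\alpha_t>0$ implies $x_t<A$, which completes (i).

If $h(0)>\lambda_{\min}$, then $A>0$. Every optimal plan approaches $A$ without reaching it, so none stops for good. By the observation on idle periods in Section 2, none has an idle period. ■

### 3.2 The shape of the optimal plan

We begin with the per-period counterpart of Hu and Zou's Goldilocks principle. Let $u\in(0,1)$ be the unique solution of $(1-u)e^u=\delta$.

**Lemma 3** *With a common prize, $a^*$ is continuous and single-peaked on $[0,\infty)$. It vanishes exactly on $[0,\lambda_{\min}]$ and tends to zero as $\lambda\to\infty$. Its maximum is*

$$\bar a=\min\Big\{1,\ (\gamma-1)\frac{1-u}{u}\Big\}. \tag{12}$$

**Proof.** Fix $a\in(0,1)$. The function $g(a,\cdot)$ is strictly convex, and it is positive at $0$ and for large $\lambda$. By (7), $\{a^*>a\}$ is a bounded open interval, possibly empty, and $\{a^*<a\}$ is open in $[0,\infty)$. This gives continuity, single-peakedness and the limit. The zero set follows from $g(0,\lambda)=\delta c(\lambda_{\min}-\lambda)$.

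Substituting $v=\lambda a$, we see that $g(a,\cdot)\ge0$ everywhere if and only if

$$\frac{\delta(c+a)}{a}\ \le\ \min_{v>0}\frac{e^v-\delta}{v}=\frac{\delta}{1-u},$$

where the minimum is attained at $v=u$. This is equivalent to $a\ge c(1-u)/u$. ■

Let $\lambda^\circ$ be the largest maximizer of $a^*$. Then $a^*$ is nondecreasing up to $\lambda^\circ$ and nonincreasing afterward. We can now state the main result.

**Proposition 4 (Goldilocks principle over time)** *Let the prize be common, let $\mu$ be any prior with a finite mean, and let $\boldsymbol\alpha$ be optimal.*

*(i) The plan is single-peaked, and $\alpha_t\le\bar a$ for all $t$.*

*(ii) Suppose $h(0)>\lambda_{\min}$ and $a^*$ is not $\mu$-almost surely constant. Then the plan increases strictly until it reaches its maximum, if it ever does, and decreases strictly after leaving it. A maximum below $1$ is held for at most two periods.*

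*(iii) Suppose $h(0)>\lambda_{\min}$ and $\mu([0,\lambda_{\min}))>0$. Then (ii) applies, and after finitely many periods the plan decreases strictly toward zero without reaching it.*

**Proof.** Part (i) follows from Corollary 1, Lemma 3 and (10). Part (ii) is proved in the Appendix. Under the assumptions of (iii), $\mu$ has mass on both sides of $\lambda_{\min}$, so $a^*$ is not almost surely constant. By Proposition 3, the allocations are positive and summable. They therefore attain a maximum and eventually leave it. ■

The plan thus has at most three phases: growing trials, a peak or an unbroken spell of full-time work, and a taper. While the task may be easy, a large allocation risks spending time that a smaller one would have shown to be unnecessary. Failures reduce this risk, which allows the allocation to grow. They also reduce the chance of success, which can make it shrink. The convexity of $g$ in $\lambda$ ensures that, once the second force has prevailed, the first cannot return.

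The next proposition shows when escalation can occur and that part (i) is sharp.

**Proposition 5** *Fix $\delta$ and a common prize $\gamma$.*

*(i) Let $\bar\lambda>0$. All optimal plans are nonincreasing under all priors on $[0,\bar\lambda]$ if and only if $\bar\lambda\le\lambda^\circ$.*

*(ii) Fix $n\ge1$. Consider the vectors $(\alpha_{t_0},\dots,\alpha_{t_n})$ obtained from all priors on $[0,\infty)$, all optimal plans and all dates $t_0<\dots<t_n$. Their closure is exactly the set of single-peaked vectors in $[0,\bar a]^{n+1}$.*

*(iii) Fix $k>0$ and $n\ge1$. Let $\mu$ be the gamma distribution with density proportional to $\lambda^{k-1}e^{-\beta\lambda}$. For all sufficiently small $\beta>0$, every optimal plan satisfies $\alpha_{t+1}>\alpha_1+\dots+\alpha_t$ for $t=1,\dots,n$.*

**Proof.** (i) By Proposition 1, a rise requires rates $\lambda_0>\lambda_1$ with $a^*(\lambda_0)<a^*(\lambda_1)$. No such pair lies in $[0,\lambda^\circ]$. If $\bar\lambda>\lambda^\circ$, then $0<a^*(\bar\lambda)<a^*(\lambda^\circ)$, and Proposition 2 applied to these two rates produces a rise.

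(ii) The set of single-peaked vectors in $[0,\bar a]^{n+1}$ is closed, so one inclusion follows from Proposition 4(i). For the other, it suffices by density to consider $(b_0,\dots,b_n)\in(0,\bar a)^{n+1}$ with $b_0<\dots<b_m>\dots>b_n$ for some $0\le m\le n$. By Lemma 3 we can solve $a^*(\lambda_i)=b_i$ with $\lambda_i>\lambda^\circ$ for $i\le m$ and $\lambda_i<\lambda^\circ$ for $i>m$. Monotonicity of $a^*$ on each side of $\lambda^\circ$ gives $\lambda_0>\dots>\lambda_n$. Apply Proposition 2.

(iii) Here $S(x)=(\beta/(\beta+x))^k$ and $h(x)=k/(\beta+x)$. The posterior is gamma with $\beta+x$ in place of $\beta$. Let $\eta(\beta)$ be the supremum of $\alpha_1$ over optimal plans. Comparison with a constant plan $\varepsilon\in(0,1)$ gives

$$c+\eta(\beta)\ \le\ (c+\varepsilon)\Big(1+\frac{\delta S(\varepsilon)}{1-\delta}\Big).$$

As $\beta\to0$ we have $S(\varepsilon)\to0$. Since $\varepsilon$ is arbitrary, $\eta(\beta)\to0$. Now $\alpha_{t+1}\le\eta(\beta+x_t)$, so induction shows that $x_n\to0$, uniformly over optimal plans.

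Take $\beta$ small enough that $x_n<1$ and $h(0)>\lambda_{\min}$. Suppose $\alpha_{t+1}\le x_t$ for some $t\le n$. Then $\alpha_{t+1}<1$ and, by Proposition 3, $\alpha_{t+2}>0$. So $E_{t+1}\ge0$, which implies $S(x_t)\ge\delta c\,f(x_{t+1})$. Since $x_{t+1}\le2x_t$,

$$2^k\ \ge\ \frac{S(x_t)}{S(x_{t+1})}\ \ge\ \delta c\,h(x_{t+1})\ \ge\ \frac{\delta ck}{\beta+2x_n}.$$

This is impossible for small $\beta$. ■

Table 1 gives an example with $\delta=0.9$ and $\gamma=2$, for which $\lambda_{\min}=1/9$ and $\lambda^\circ\approx0.98$.

| $\lambda$ | 10 | 1.5 | 0.5 | 0.12 | 0 |
|---|---|---|---|---|---|
| $a^*(\lambda)$ | 0.25 | 0.80 | 1 | 0.51 | 0 |

*Table 1: Full-information allocations, rounded. By Proposition 2, some prior on these five rates makes every optimal plan pass close to these values from left to right.*

Proposition 1 also explains why escalation is absent from Hu and Zou's model. On $\Lambda=\{0,\lambda\}$ the harder type has $a^*(0)=0$, so no rise is possible. With a common prize, escalation needs at least two positive rates.

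### 3.3 Learning vs. diminishing returns

One might attribute Proposition 4 simply to a falling hazard rate. One might also suspect that every Goldilocks property survives averaging over a prior. Both explanations fail.

For the first, consider a known technology with a nonincreasing hazard rate $h$. The agent minimizes $\sum_t\delta^{t-1}S(x_{t-1})(c+\alpha_t)$, where $S(x)=\exp(-\int_0^xh)$ need not come from a prior. For the second, multiply all rates in a prior by $\theta>0$, and let $A(\theta)$ be total planned exploration. For priors on $\{0,1\}$, Hu and Zou's Proposition 3 shows that $A(\theta)$ is single-peaked.

**Proposition 6** *Fix any $\delta$ and any common prize $\gamma$.*

*(i) Let $a\in(0,\bar a)$, and let $\lambda_1>\lambda_2$ be the two solutions of $a^*(\lambda)=a$. Under any prior on $\{\lambda_1,\lambda_2\}$, the unique optimal plan is the constant $a$. If instead the hazard rate is known to be $\lambda_1$ for $x\le3a/2$ and $\lambda_2$ afterward, every optimal plan has a valley.*

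*(ii) For the uniform prior on $\{0,1,100\}$, $A(\theta)$ is not single-peaked.*

**Proof.** (i) The first claim follows from (10). For the second, note that from any $x$ the constant plan $a$ has a conditional cost no higher than under the known rate $\lambda_2$. That bound is strictly below the cost $c/(1-\delta)$ of stopping. An optimal plan therefore has no idle period. Nor can $x_t$ stay bounded, since the conditional continuation cost would then tend to $c/(1-\delta)$.

Let $T$ be the first date with $x_T\ge3a/2$. From then on the rate is $\lambda_2$, so $\alpha_t=a$ for $t>T$. Whenever $\alpha_{t+1}\le a$, it is feasible to lower $x_t$ alone. As $h$ is left-continuous, optimality requires

$$\frac{S(x_{t-1})}{S(x_t)}\ \le\ \delta+\delta h(x_t)(c+\alpha_{t+1})\ \le\ e^{h(x_t)a}, \tag{13}$$

where the last step uses $g(a,\lambda_1)=g(a,\lambda_2)=0$. The left side is at least $e^{h(x_t)\alpha_t}$. Backward induction thus gives $\alpha_t\le a$ for all $t$, and hence $T\ge2$.

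For $t<T$, it is also feasible to raise $x_t$, and $S$ is differentiable there. So

$$e^{\lambda_1\alpha_t}=\delta+\delta\lambda_1(c+\alpha_{t+1})\qquad\text{for }t<T. \tag{14}$$

If $\alpha_T=a$, then (14) makes the plan constant. In that case (13) at $t=2$ reads $e^{(\lambda_1+\lambda_2)a/2}\le e^{\lambda_2a}$, which is false. Therefore $\alpha_T<a=\alpha_{T+1}$. Finally, (14) and (7) give

$$e^{\lambda_1\alpha_{T-1}}=e^{\lambda_1\alpha_T}-g(\alpha_T,\lambda_1)>e^{\lambda_1\alpha_T}.$$

Thus $\alpha_{T-1}>\alpha_T<\alpha_{T+1}$.

(ii) The scaled prior has hazard rate $\theta h(\theta x)$. Put $\hat x=0.1/\lambda_{\min}$. By Proposition 3 and its proof, $A(\theta)>\hat x$ if and only if $\theta h(\theta\hat x)>\lambda_{\min}$. This is the condition $H(\theta\hat x)>0.1$, where

$$H(y)=y\,h(y)=\frac{y\,(e^{-y}+100e^{-100y})}{1+e^{-y}+e^{-100y}}.$$

We have $H(0.01)\approx0.160$, $H(0.1)\approx0.048$ and $H(1)\approx0.269$. Hence $\{\theta:A(\theta)>\hat x\}$ is not an interval. ■

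## 4 Concluding Remarks

With a common prize, the Goldilocks principle for total exploration time depends on the prior, while the principle over time holds under every prior with a finite mean. The latter can be tested without knowing the agent's beliefs, patience or stakes.

Raising one's commitment after a failure is often read as a bias (Staw, 1976). In this model it can be optimal for many periods in a row. A cut followed by a renewed increase, however, cannot be optimal under any prior. Such a pattern needs another explanation, for instance a prize that varies with difficulty or a technology that changes with use.

Two questions remain open. Our converse is approximate and leaves the dates free, so it does not describe the exact set of optimal sequences. We have also not determined which priors have a unique optimal plan.

## 5 Appendix

**Proof of Proposition 2.** Put $z_i=\lambda_0-\lambda_i$, so that $0=z_0<\dots<z_n$. For $M>0$, give $\lambda_j$ a prior weight proportional to $e^{-Mz_j^2/2}$. Consider the windows $W_i=[Mz_i,Mz_i+1]$, which are disjoint for large $M$. At $x=Mz_i+\xi\in W_i$, the posterior weight of $\lambda_j$ is proportional to

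$$\exp\big(-M(z_j-z_i)^2/2+z_j\xi\big).$$

As $M\to\infty$, the posterior converges to the point mass at $\lambda_i$, uniformly on $W_i$.

The cost (2) is jointly continuous in the plan and the vector of weights. By Berge's maximum theorem, the set of optimal plans is upper hemicontinuous in the weights. At the point mass on $\lambda_i$, this set contains only the constant plan $a^*(\lambda_i)$. Continuations of optimal plans are optimal. For large $M$, every optimal plan therefore satisfies

$$x_{t-1}\in W_i\ \Longrightarrow\ |\alpha_t-a^*(\lambda_i)|<\varepsilon. \tag{15}$$

We have $x_0\in W_0$. Since allocations are at most one, the plan also visits each $W_i$ with $Mz_i<x_\infty$, in increasing order of $i$.

If $a^*(\lambda_n)>0$, then $g(0,\lambda_j)<0$ for all $j$, so $\Gamma_0<0$ everywhere. By (8), $x_\infty=\infty$. All windows are visited, and (15) gives the result.

If $a^*(\lambda_n)=0$, we still have $g(0,\lambda_j)<0$ for $j<n$, so $e^{\lambda_nx}\Gamma_0(x)$ is increasing in $x$. For large $M$ it is negative at $Mz_{n-1}$, where the posterior is concentrated on $\lambda_{n-1}$. Hence $\Gamma_0<0$ on $[0,Mz_{n-1}]$, and (8) gives $x_\infty>Mz_{n-1}$. This supplies $t_0,\dots,t_{n-1}$. If $x_\infty=\infty$, the plan also visits $W_n$. Otherwise $\alpha_t\to0=a^*(\lambda_n)$, and any sufficiently late date serves as $t_n$. ■

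**Proof of Proposition 4(ii).** By Proposition 3, all allocations are positive, so $x_t$ is strictly increasing. By part (i), the plan never rises after a fall. It remains to locate the ties. Suppose $\alpha_t=\alpha_{t+1}=a<1$. We show that $\alpha_{t+2}<a$, and that $\alpha_{t-1}<a$ if $t\ge2$.

By (5), $\Gamma_a(x_t)=E_t=0$. By (7) and our assumption, $g(a,\cdot)$ is not almost surely zero, so it is negative somewhere. It is strictly convex, and it is positive at $0$ and for large $\lambda$. Hence it has exactly two roots $\lambda_-<\lambda_+$.

*Step 1.* We claim that, for $x<x'<x''$,

$$\Gamma_a(x)\le0\ \text{ and }\ \Gamma_a(x'')\le0\quad\Longrightarrow\quad\Gamma_a(x')<0. \tag{16}$$

Choose $p,q>0$ so that

$$\phi(\lambda)=p\,e^{\lambda(x'-x)}+q\,e^{-\lambda(x''-x')}-1$$

vanishes at $\lambda_-$ and $\lambda_+$. This is possible because one exponential increases and the other decreases: first choose $p/q$ to equalize the two values, and then scale. The function $\phi$ is strictly convex, so it has the same sign as $g(a,\cdot)$ everywhere. Since $\Gamma_a(x)$ is finite, so are $\Gamma_a(x')$ and $\Gamma_a(x'')$, and

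$$0<\int e^{-\lambda x'}\phi(\lambda)\,g(a,\lambda)\,\mu(d\lambda)=p\,\Gamma_a(x)+q\,\Gamma_a(x'')-\Gamma_a(x').$$

This proves (16).

*Step 2.* Whenever $\alpha_s=a$, (3) and (6) give

$$E_s=\Gamma_a(x_s)+\delta f(x_s)(a-\alpha_{s+1}). \tag{17}$$

Suppose $\Gamma_a(x_{t+1})\ge0$. Since $\Gamma_a(x_t)=0$, (16) implies $\Gamma_a(x)>0$ for all $x>x_{t+1}$. By Lemma 1(i), $\alpha_s\le a$ for all $s\ge t+2$. These allocations are interior, so $E_{t+1}=E_{t+2}=0$. Equation (17) at $s=t+1$ forces $\alpha_{t+2}=a$. At $s=t+2$ it then gives $E_{t+2}>0$, a contradiction.

Therefore $\Gamma_a(x_{t+1})<0$. Since $E_{t+1}\ge0$ by (5), equation (17) yields $\alpha_{t+2}<a$.

*Step 3.* Suppose $t\ge2$ and $\alpha_{t-1}\ge a$. By (9) and (5), $\Gamma_a(x_{t-1})\le E_{t-1}\le0$. Together with $\Gamma_a(x_{t+1})<0$, (16) gives $\Gamma_a(x_t)<0$, a contradiction. So $\alpha_{t-1}<a$.

A tie below $1$ is thus followed by a fall and, unless it opens the plan, preceded by a rise. By single-peakedness it occurs at the maximum, and it lasts exactly two periods. A tie at $1$ also occurs at the maximum. All other steps are strict. ■
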